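# Marginals of Squared Circuits Are Not Small Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic circuits (PCs) with negative parameters are usually kept non-negative by squaring. Squares can be summed at the output, as in sums of compatible squares (SOCS) and their products with monotonic circuits (μSOCS). They can also be summed throughout the circuit, as in Inception PCs and locally purified states. Loconte, Mengel and Vergari asked whether these designs can be separated. We prove an exponential separation. A locally purified state of constant width over $d$ Boolean variables can require μSOCS size $2^{\Omega(d^{1/3})}$ on every vtree, and $2^{\Theta(\sqrt d)}$ on its own. In particular, sums of squares are not closed under marginalization. Over real variables, $2^{\Omega(d)}$ squares can be necessary, whatever their size and input functions. The main tool is a lifting theorem that extracts polynomials from arbitrary small circuits while preserving the number of squares. In contrast, every fixed hidden Markov model has an exact SOCS representation of polynomial size.

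## 1 Introduction

A tractable probabilistic model has to be compact, non-negative and easy to marginalize. Monotonic PCs obtain non-negativity by forbidding subtraction. Squared PCs allow subtraction and square the result (Loconte et al. 2024). Each of these classes can be exponentially smaller than the other (Loconte, Mengel and Vergari 2025; Wang and Van den Broeck 2025).

Two common generalizations have been proposed. Loconte, Mengel and Vergari add several squared circuits, obtaining SOCS PCs, and multiply the sum by a monotonic PC, obtaining μSOCS PCs. Wang and Van den Broeck square a circuit with latent variables and marginalize them, obtaining Inception PCs. Both μSOCS and Inception PCs can encode exponentially many squares in a small graph. Whether they differ in succinctness was left open by Loconte, Mengel and Vergari (2025, Section 5). Underlying this is a basic closure question: *does marginalizing a squared circuit lead outside the small sums of squares?*

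We show that it does. The usual lower-bound method, which splits the variables in two and bounds a matrix rank, cannot detect this. Across any one cut of its variable order, our separating function is a sum of constantly many squares of constant rank. We have to show that these representations cannot be reconciled across many cuts.

**Our contributions** are summarized in Table 1. We first state the separation and show that it is tight on the left-to-right vtree (Section 3). We then present the lifting theorem behind it (Section 4). Finally, we show that fixed hidden Markov models are easy for SOCS PCs (Section 5). All proofs are in the appendix.

| Given model | Target model | Worst-case cost |
|---|---|---|
| Constant-width locally purified state, Boolean | SOCS or μSOCS, any vtree | size $2^{\Omega(d^{1/3})}$ |
| Constant-width locally purified state, Boolean | SOCS or μSOCS, same vtree | size $2^{\Theta(\sqrt d)}$ |
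| Linear-size Inception PC, real variables | SOCS or μSOCS, any size | $2^{\Omega(d)}$ squares |
| Fixed hidden Markov model | SOCS, same vtree | size $d^{O(1)}$ |

*Table 1: Costs of exact conversion for models over $d$ variables.*

## 2 From Squared PCs to Their Marginals

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the Frobenius norm of a matrix.

A *circuit* consists of univariate input functions, weighted sums and binary products. Its *size* is its number of edges. It is *monotonic* if its weights and input functions are non-negative. A *vtree* is a binary tree whose leaves are the variables. A circuit *respects* a vtree if each sum combines units over the same variables and each product splits its variables as a vtree node does. Weights and input functions are arbitrary real numbers and real functions. Complex ones can be split into real and imaginary parts at constant-factor cost.

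**Definition 1 (Loconte, Mengel and Vergari 2025).** A *μSOCS PC with $N$ squares* computes
$$m(\mathbf x)\sum_{j=1}^N c_j(\mathbf x)^2,$$
where $m$ is monotonic and $m,c_1,\dots,c_N$ respect a common vtree. Omitting $m$ gives a *SOCS PC*.

We measure size by adding the sizes of $m,c_1,\dots,c_N$. Carrying out the multiplications increases it at most polynomially (Vergari et al. 2021).

**Definition 2 (Wang and Van den Broeck 2025).** An *Inception PC* computes $\sum_{\mathbf u}|c(\mathbf x,\mathbf u)|^2$, where $c$ respects a vtree over the observed variables $\mathbf x$ and the latent variables $\mathbf u$.

The original definition also has latent variables inside the square. These can be summed out beforehand.

**Chains.** A *chain of width $k$* is a scalar-valued product $A_1(x_1)\cdots A_d(x_d)$ of matrices with at most $k$ rows and columns. It has a circuit of size $O(dk^2)$ on the left-to-right vtree. Hidden Markov models (HMMs) are chains with non-negative entries, and Born machines are squares of chains. A *locally purified state* (LPS) is a marginal of a Born machine,
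$$\sum_{\mathbf u}\big(A_1(x_1,u_1)\cdots A_d(x_d,u_d)\big)^2,$$
and is therefore an Inception PC.

**Earlier separations.** Glasser et al. (2019) compare LPSs with HMMs and with single Born machines. De las Cuevas et al. (2013) separate LPSs from general signed chains. Gonçalves and Zuidberg Dos Mártires (2026) separate circuits that propagate positive semidefinite (PSD) matrices from monotonic circuits, and also separate their structured and unstructured versions. Lower bounds on PSD rank (Lee, Raghavendra and Steurer 2015; Kothari and Lin 2026) constrain SOCS PCs, but they constrain Inception PCs equally. None of these results separates Definitions 1 and 2.

## 3 A Limitation of Sums of Squares

Our separating function is built from the squared distance between two product tensors. For $z_i=(a_i,b_i)\in\mathbb R^2\times\mathbb R^2$, let
$$\mathsf{DIST}_t(z_1,\dots,z_t)=\sum_{\mathbf u\in\{0,1\}^t}\Big(\prod_{i=1}^t a_{i,u_i}-\prod_{i=1}^t b_{i,u_i}\Big)^2 . \tag{1}$$
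This is a quadratic form in each $z_i$, and it is at most $4\prod_i|z_i|^2$.

We supply each argument indirectly, as
$$z=Pq-y,\qquad P\in\mathbb Z^{4\times r},\quad q\in\mathbb Z^r,\quad y\in\mathbb Z^4. \tag{2}$$
Here $r$ is an absolute constant. We take $r=20000$ and make no attempt to optimize constants.

To obtain a Boolean function, consider a machine with one register for each entry of $P,q,y^+,y^-$. All registers start at zero, and $y=y^+-y^-$. The machine reads $d$ bits as $n=\Theta(d)$ *cells*, each holding a constant-length opcode and one data bit. There are three kinds of opcode:

- *Write to register $R$* replaces $R$ by $2R$ plus the data bit.
- *Emit* outputs the vector (2) and resets all registers.
- *Skip*, which includes all unused codes, does nothing.

If the machine outputs $z_1,\dots,z_t$ on input $\mathbf x$, we set $F_d(\mathbf x)=\mathsf{DIST}_t(z_1,\dots,z_t)$.

**Theorem 1.** *The function $F_d$ is an LPS of constant width with integer parameters, and hence has an Inception PC of size $O(d)$. Every μSOCS PC computing $F_d$ has size $2^{\Omega(d^{1/3})}$. If it respects the left-to-right vtree, it has size $2^{\Omega(\sqrt d)}$.*

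The proof is in Appendix A.5. The first lower bound passes to the classes that Loconte, Mengel and Vergari reduce to SOCS, including PSD circuits and squared circuits over any fixed hypercomplex algebra. Since an LPS is a marginal of a single square, we also obtain the following.

**Corollary 1.** *Polynomial-size SOCS PCs and μSOCS PCs are not closed under marginalization. A single real Born machine of constant width already has a marginal requiring size $2^{\Omega(d^{1/3})}$ in both classes.*

Marginals can still be evaluated efficiently. The corollary says that they cannot always be returned as small models of the same class.

The second lower bound in Theorem 1 is optimal, as the next statement shows (Appendix A.6).

**Proposition 1.** *Every LPS of constant width over $d$ Boolean variables has a SOCS PC of size $2^{O(\sqrt d)}$ on the left-to-right vtree.*

This construction tabulates blocks of variables. Over an infinite domain that option disappears, and the separation becomes stronger.

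**Theorem 2.** *There are polynomials in $d$ real variables with Inception PCs of size $O(d)$ for which every μSOCS PC has $2^{\Omega(d)}$ squares. This holds for circuits of any finite size, with arbitrary input functions, even if they respect no vtree.*

## 4 Small Circuits Yield Polynomial Squares

It is easy to see why (1) needs many squares of *multilinear polynomials*. Each summand must vanish wherever (1) does, which forces it into the span of the $2^t$ displayed differences. Comparing coefficients then shows that $2^t$ summands are needed.

A circuit over Boolean variables has much more freedom. It can inspect digits, tabulate square roots and rotate its output in an input-dependent way. We show that, after the substitution (2), this freedom does not help.

For an integer $J$, put
$$M=J^{800},\qquad T=4rM^2,$$
$$\mathcal P=\{0,\dots,M-1\}^{4\times r},\qquad \mathcal Q=\{0,\dots,M-1\}^r\times\{-T,\dots,T\}^4 .$$

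**Definition 3.** A function on $\mathcal P^t\times\mathcal Q^t$ has a *$(D,N)$-representation* if the following holds. For each $i$ there are a space $V_i$ of functions on $\mathcal P$, of dimension at most $D$, and non-negative functions $m_{i,1},\dots,m_{i,D}$ on $\mathcal P$. For every fixed point of $\mathcal Q^t$, the function equals
$$\Big(\sum_{\alpha\in[D]^t}\omega_\alpha\prod_i m_{i,\alpha_i}(P_i)\Big)\sum_{j=1}^N c_j(P_1,\dots,P_t)^2 \tag{3}$$
for some $\omega_\alpha\ge0$ and $c_j\in V_1\otimes\cdots\otimes V_t$.

The weights $\omega_\alpha$ and functions $c_j$ may depend arbitrarily on the point of $\mathcal Q^t$. The spaces $V_i$ and functions $m_{i,a}$ may not.

Let $\mathcal K$ be the set of matrices $\psi c^\top$ in which the vector $\psi$ is entrywise non-negative.

**Theorem 3 (Lifting).** *There is an absolute constant $J_0$ with the following property. Let $\Pi$ be a quadratic form in each of $z_1,\dots,z_t\in\mathbb R^4$, with $0\le\Pi\le4\prod_i|z_i|^2$. Let $0<\eta\le1$ and $J\ge\max(J_0,D^3,22t/\eta)$. Suppose that*
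$$\Pi(P_1q_1-y_1,\dots,P_tq_t-y_t)$$
*has a $(D,N)$-representation. Then there is a multilinear matrix-valued map $C$ with $N$ columns such that, for all $z_1,\dots,z_t$,*
$$\big|\,\|C(z)\|^2-\Pi(z)\big|\le\eta\prod_i|z_i|^2,\qquad \operatorname{dist}(C(z),\mathcal K)^2\le4\eta\prod_i|z_i|^2. \tag{4}$$
*If the first factor of (3) is absent, $C$ has one row. In that case $\Pi$ is approximated by a sum of $N$ squares of multilinear forms.*

The required bit length is only $O(\log(Dt/\eta))$, so exponentially small error is affordable. That is the precision needed for the next statement.

**Proposition 2.** *There is an absolute constant $\eta_0\in(0,1)$ such that, if (4) holds for $\Pi=\mathsf{DIST}_t$ and $\eta=\eta_0 64^{-t}$, then $N\ge2^t$.*

**How does the lifting work?** We would like to differentiate a function of $P$ at a solution of $Pq=y$, although the function has no regularity. For a suitable $q$, its low moments conditioned on $Pq\approx y$ vary smoothly with $y$. We use these moments to extend a function vanishing at $Pq=y$ to a smooth family of functions that nearly vanish at $Pq=y'$. Differentiating the family in $y'$ gives linear forms that almost preserve all quadratic identities.

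Several ingredients have precedents. Extracting low-degree squares from small factorizations is the strategy of Lee, Raghavendra and Steurer (2015), although their theorem does not preserve the number of squares. Hatami, Hosseini and Lovett (2020) use integer inner products to combine constant rank with small discrepancy. The smoothing effect of averaging over hyperplanes is central to Lafforgue (2008). Our smooth families come from a standard reproducing-kernel argument (see Simon 2008).

## 5 Are Hidden Markov Models Small Sums of Squares?

An HMM is also a marginal of a Born machine: take square roots of its parameters and treat the hidden path as latent. One might therefore expect Theorem 1 to hold for some fixed HMM. It does not.

**Theorem 4.** *Let $F$ be a non-negative chain of width $k$ over $d\ge2$ variables from a fixed finite alphabet. Suppose its nonzero entries lie in $[2^{-\beta},2^{\beta}]$, where $\beta\ge1$. Then $F$ is computed exactly by a SOCS PC of size $(dk\beta)^{O(k)}$ on the left-to-right vtree.*

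The proof, in Appendix A.7, rounds the forward and backward messages and then repairs the rounding error exactly with additional squares.

Open Question 1 of Loconte, Mengel and Vergari asks whether structured monotonic PCs have polynomial-size SOCS PCs. Theorem 4 gives a positive answer for chains of bounded width with weights of polynomial bit length. Our results leave two questions.

**Open Question 1.** Can structured monotonic PCs of growing width require exponentially large SOCS PCs?

**Open Question 2.** Does $F_d$ require μSOCS size $2^{\Omega(\sqrt d)}$ on every vtree?

## 6 Conclusion

Where squares are summed has an exponential effect on circuit size. Summing them throughout a circuit is more succinct than summing them at its output, even when the output sum is multiplied by a monotonic PC. The gap appears at constant width, where it also distinguishes locally purified states from hidden Markov models. These are statements about exact representation, and we make no claim about approximation in total variation.

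## A Proofs

### A.1 Preliminaries

Every space of real functions on a finite set has a basis $f_1,\dots,f_R$ and points $x_1,\dots,x_R$ with $f_j(x_l)=\delta_{jl}$ and $|f_j|\le1$. To find them, choose points maximizing the absolute determinant of the evaluation matrix and apply Cramer's rule. We call this an *interpolation basis*. The coefficients of a function in this basis are among its values.

Write $\mathbb T=\mathbb R/\mathbb Z$. The degree of a trigonometric polynomial on $\mathbb T^4$ is the largest sup norm of its frequencies. If the degree is less than $G$, its average over any translate of the grid with $G$ points per coordinate equals its integral.

**Lemma A.1.** *Let $W(\theta)$ be a real positive definite matrix of order $R\le J$, whose entries are trigonometric polynomials on $\mathbb T^4$ of degree at most $J$. Let $H$ be a positive integer with $H+J\le T$. All but a fraction $8J^2/H$ of the points $\theta_0\in(T^{-1}\mathbb Z/\mathbb Z)^4$ have the following property. For every $v_0\in\mathbb R^R$ there is a real vector-valued trigonometric polynomial $v$ of degree less than $H$ such that $v(\theta_0)=v_0$ and*
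$$v(\theta)^\top W(\theta)v(\theta)\le2v_0^\top W(\theta_0)v_0\qquad\text{for all }\theta.$$

*Proof.* Consider the $\mathbb C^R$-valued polynomials with frequencies in $\{0,\dots,H-1\}^4$. Give this space, of dimension $RH^4$, the squared norm $\int v^*Wv$. The integrand is non-negative and has degree less than $H+J$. Averaging over a grid through $\theta$ gives
$$(v^*Wv)(\theta)\le(H+J)^4\int v^*Wv. \tag{5}$$
Thus the map $L_\theta:v\mapsto(H+J)^{-2}W(\theta)^{1/2}v(\theta)$ is a contraction.

Summing over an orthonormal basis, the average of $\operatorname{tr}L_\theta L_\theta^*$ over the grid in the statement is
$$\frac{RH^4}{(H+J)^4}\ge R-\frac{4J^2}{H}.$$
By Markov's inequality, $\operatorname{tr}(I-L_\theta L_\theta^*)\le1/2$ outside a fraction $8J^2/H$ of the grid. At the remaining points $\theta_0$, the map $L_{\theta_0}$ has a right inverse of norm at most $\sqrt2$. Hence there is $v$ with $v(\theta_0)=v_0$ and
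$$(H+J)^4\int v^*Wv\le2v_0^\top W(\theta_0)v_0.$$
Apply (5) and take the real part of $v$. ∎

### A.2 Linearizing one argument

**Lemma A.2.** *Let $J$ be sufficiently large, and let $U$ be a space of functions on $\mathcal P$ of dimension at most $J$. There is $(q,y)\in\mathcal Q$ with the following property.*

*Put $z_P=Pq-y$, and let $U^0$ consist of the functions in $U$ that vanish wherever $z_P=0$. For $z_P\ne0$ put $\hat z_P=z_P/|z_P|$ and $\mathrm{ev}_P(b)=b(P)/|z_P|$. There are linear functionals $\ell_z$ on $U^0$, depending linearly on $z\in\mathbb R^4$, such that for each $|z|\le1$ we can write*
$$zz^\top=\sum_P\lambda_P\,\hat z_P\hat z_P^\top, \tag{6}$$
$$\ell_z\otimes\ell_z-\sum_{P,P'}\nu_{PP'}\,\mathrm{ev}_P\otimes\mathrm{ev}_{P'}=\sum_P\lambda_P\,\mathrm{ev}_P\otimes\mathrm{ev}_P, \tag{7}$$
*with real coefficients satisfying $\sum|\nu_{PP'}|\le1/J$.*

*Proof.* The notation $\lesssim$ hides absolute constants. Put
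$$\Delta=J^{-100},\qquad \tau=\Delta^4=M^{-1/2}.$$
Let $\varphi(P)$ be the vector of values of an interpolation basis of $U$. Let $\mathcal M$ be the set of monomials of degree at most four in its entries, including $1$. There are $\lesssim J^4$ of them, each bounded by $1$.

**Choosing $q$.** Put $h(P)=Pq/T\in[0,1/4]^4$. For $g\in\mathcal M$ and $\xi\in\mathbb Z^4$, let
$$\hat g(\xi)=\operatorname{avg}_P\,g(P)e^{2\pi i\,\xi\cdot h(P)}.$$
Suppose $J<|\xi|_\infty\le M$. Expanding the square and using independence of the $r$ columns of $P$ gives
$$\operatorname{avg}_q|\hat g(\xi)|^2\le\Big(\operatorname{avg}_{p,p'}\Big|\frac1M\sum_{a=0}^{M-1}e^{2\pi i\,a\,\xi\cdot(p-p')/T}\Big|\Big)^r,$$
where $p,p'$ are uniform in $\{0,\dots,M-1\}^4$. If $\xi\cdot(p-p')/T$ is at distance $\rho$ from $\mathbb Z$, the inner modulus is at most $\min(1,1/(2M\rho))$.

Choose a coordinate with $|\xi_c|>J$ and vary only $p_c$. The $M$ resulting phases lie in an interval of length at most $1/4$ and are more than $J/T$ apart. For each integer $j\ge0$, at most two of them have $\rho\in[jJ/T,(j+1)J/T)$. The expression in parentheses is therefore at most
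$$\frac2M+\frac{4r(1+\ln M)}J\le J^{-1/2}.$$
Thus $\operatorname{avg}_q|\hat g(\xi)|\le J^{-5000}$. There are $\lesssim J^{3204}$ pairs $(g,\xi)$, so we can fix $q$ such that
$$\sum_{g\in\mathcal M}\ \sum_{J<|\xi|_\infty\le M}|\hat g(\xi)|\le1/M. \tag{8}$$

**Conditional moments.** Let $\kappa(x)$ be proportional to $\prod_{c=1}^4\cos^{2M}(\pi x_c)$, with integral $1$ on $\mathbb T^4$. It has degree $M$, its Fourier coefficients have modulus at most $1$, and
$$0\le\kappa(x)\le(2M+1)^4e^{-M|x|^2}\qquad\text{for }|x|_\infty\le1/2. \tag{9}$$
Define the positive, unnormalized averages
$$\mathbb E_\theta[g]=\operatorname{avg}_P\,g(P)\kappa(h(P)-\theta).$$
For $g\in\mathcal M$, let $g^\sharp$ be the truncation of $\theta\mapsto\mathbb E_\theta[g]$ to degree $J$. By (8), truncation changes each value by at most $1/M$. Since $g^\sharp$ has $\lesssim J^4$ coefficients, each of modulus at most $1$,
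$$\mathbb E_\theta[1]\lesssim J^4,\qquad |\mathbb E_\theta[g]-\mathbb E_{\theta'}[g]|\lesssim J^5|\theta-\theta'|+1/M. \tag{10}$$
For $\theta\in[-1/8,3/8]^4$, split according to whether $|h-\theta|\le M^{-1/3}$. Then (9) and (10) give
$$\mathbb E_\theta\big[|h-\theta|^2\big]\le\tau. \tag{11}$$

**Choosing $y$.** Let $W=(\varphi\varphi^\top)^\sharp+2\tau I$. As $J/M\le\tau$,
$$\mathbb E_\theta[\varphi\varphi^\top]+\tau I\preceq W(\theta)\preceq\mathbb E_\theta[\varphi\varphi^\top]+3\tau I. \tag{12}$$
Apply Lemma A.1 with $H=J^7$. It excludes at most a fraction $8J^{-5}$ of the grid. On that grid $\mathbb E_\theta[1]$ has mean $1$, so by (10) it is at least $1/2$ on a fraction $\gtrsim J^{-4}$. Fix a point $\theta_0$ that is not excluded and has $\mathbb E_{\theta_0}[1]\ge1/2$.

By (9), $\theta_0$ has a representative in $[-1/16,5/16]^4$. Use this representative, and set
$$y=T\theta_0,\qquad K(P)=h(P)-\theta_0=z_P/T.$$
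Then $|K|\le1$. We may replace $z_P$ by $K(P)$ in the statement, since this only rescales the functionals.

**Differentiating.** An interpolation basis of $\{b/|K|:b\in U^0\}$, on the set $K\ne0$, gives a basis $(b_j)$ of $U^0$ and points $P^{(j)}$ with
$$|b_j|\le|K|,\qquad \mathrm{ev}_{P^{(l)}}(b_j)=\delta_{jl}.$$
Write $b_j=\langle\varphi,v_j^0\rangle$, so that $|v_j^0|^2\le J$. By (11) and (12), $(v_j^0)^\top W(\theta_0)v_j^0\le4\tau J$. Extend $v_j^0$ to $v_j(\theta)$ by Lemma A.1. Using (12) again, for all $\theta$,
$$|v_j(\theta)|^2\le8J,\qquad \mathbb E_\theta\big[\langle\varphi,v_j(\theta)\rangle^2\big]\le8\tau J. \tag{13}$$
Define
$$w_j(P)=-\nabla_\theta\langle\varphi(P),v_j(\theta)\rangle\big|_{\theta=\theta_0}\in\mathbb R^4.$$
By Bernstein's inequality, each differentiation multiplies a uniform bound on $v_j$ by at most $2\pi J^7$. Consequently, each coordinate of $w_j$ is a linear form in $\varphi$ with coefficient $\ell_1$-norm $\lesssim J^8$. The second derivatives of $\langle\varphi(P),v_j(\theta)\rangle$ are $\lesssim J^{15}$ in absolute value.

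Fix $|z|\le2$ and put $\theta=\theta_0+\Delta z$. Taylor's formula gives
$$b_j/\Delta=z\cdot w_j+\langle\varphi,v_j(\theta)\rangle/\Delta+O(\Delta J^{15}).$$
Also $K/\Delta=z+(h-\theta)/\Delta$. By (10), (11) and (13), in the $L^2$ norm of $\mathbb E_\theta$,
$$\|b_j/\Delta-z\cdot w_j\|_{L^2}\lesssim\Delta J^{17},\quad \|K/\Delta-z\|_{L^2}\le\Delta,\quad \|z\cdot w_j\|_{L^2}\lesssim J^{10}. \tag{14}$$

**Preserving quadratic identities.** Call a pair of symmetric matrices $(G,Q)$ a *relation* if
$$\sum_{j,l}G_{jl}b_jb_l=K^\top QK\quad\text{on }\mathcal P.$$
For a relation, define the function of $P$
$$\varepsilon_z=\sum_{j,l}G_{jl}(z\cdot w_j)(z\cdot w_l)-z^\top Qz.$$
Suppose first that all entries of $G$ and $Q$ are at most $1$ in absolute value. Then $\varepsilon_z$ is a polynomial of degree at most two in $\varphi$, with coefficient $\ell_1$-norm $\lesssim J^{18}$. In particular $|\varepsilon_z|\lesssim J^{18}$.

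Subtract the relation divided by $\Delta^2$. By (14) and Cauchy–Schwarz, $\mathbb E_\theta[|\varepsilon_z|]\lesssim\Delta J^{29}$, and hence $\mathbb E_\theta[\varepsilon_z^2]\lesssim\Delta J^{47}$. The function $\varepsilon_z^2$ is a combination of elements of $\mathcal M$ with coefficient $\ell_1$-norm $\lesssim J^{36}$. So (10) lets us move from $\theta$ back to $\theta_0$:
$$\mathbb E_{\theta_0}[\varepsilon_z^2]\lesssim\Delta J^{47}. \tag{15}$$
The average in (15) is now the same for every direction $z$.

The relations form a space of dimension $\lesssim J^2$. Sum (15) over an interpolation basis of this space, viewing matrix entries as function values, and over the ten vectors $z=e_a+e_b$ with $a\le b$. Since $\mathbb E_{\theta_0}[1]\ge1/2$, there is a point $P^*$ at which the sum of all these squares is $\lesssim\Delta J^{49}$.

Write $|\cdot|_{\max}$ for the largest absolute entry of a matrix. By linearity in the relation and polarization in $z$, every relation satisfies
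$$|\varepsilon_z(P^*)|\lesssim\sqrt\Delta\,J^{26}\,\big(|G|_{\max}+|Q|_{\max}\big)\qquad\text{for }|z|\le1.$$
Since $\sqrt\Delta\,J^{26}=J^{-24}$, this estimate and the definition of $\varepsilon_z$ imply $|Q|_{\max}\lesssim J^{18}|G|_{\max}$. In particular, $G$ determines $Q$. Substituting back gives, for large $J$,
$$|\varepsilon_z(P^*)|\le|G|_{\max}/J. \tag{16}$$

**Dualizing.** Define $\ell_z(b_j)=z\cdot w_j(P^*)$, and fix $|z|\le1$. By (16) and Hahn–Banach, there is a matrix $\nu$ with $\sum|\nu_{jl}|\le1/J$ such that $\varepsilon_z(P^*)=\sum G_{jl}\nu_{jl}$ for every relation. We may take $\nu$ symmetric. The pair
$$\Big(\big(\ell_z(b_j)\ell_z(b_l)-\nu_{jl}\big)_{j,l},\ zz^\top\Big)$$
is then orthogonal to $(G,-Q)$ for every relation. It therefore lies in the span of the pairs
$$\Big(\big(b_j(P)b_l(P)\big)_{j,l},\ K(P)K(P)^\top\Big).$$
Those with $K(P)=0$ vanish. Dividing the others by $|K(P)|^2$, and attaching $\nu_{jl}$ to the points $P^{(j)},P^{(l)}$, gives (6) and (7). ∎

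### A.3 Lifting all arguments together

*Proof of Theorem 3.* For each $i$ let
$$U_i=\operatorname{span}\{(m_{i,a}m_{i,b})^{1/4}f:\ a,b\in[D],\ f\in V_i\}.$$
This space has dimension at most $D^3\le J$. Apply Lemma A.2 to it, and fix the resulting $(q_i,y_i)$.

In (3), put $c=(c_1,\dots,c_N)^\top$ and define
$$\psi_\alpha=\Big(\omega_\alpha\prod_i m_{i,\alpha_i}\Big)^{1/2},\qquad C_\alpha=\psi_\alpha c,\qquad E_{\alpha\beta}=\sqrt{\psi_\alpha\psi_\beta}\;c .$$
Let $C$ be the matrix with rows $C_\alpha^\top$. If the first factor of (3) is absent, use a single row with $\psi=1$. On $\mathcal P^t$ we have
$$\|C\|^2=\Pi,\qquad C_\alpha C_\beta^\top=E_{\alpha\beta}E_{\alpha\beta}^\top. \tag{17}$$
Every coordinate of $C$ and $E$ lies in $\bigotimes_iU_i$. By (17), it vanishes whenever some $P_iq_i=y_i$. It therefore lies in $\bigotimes_iU_i^0$.

**Replacing evaluations by derivatives.** A *probe* at position $i$ is either an *actual* pair $(\mathrm{ev}_P,\hat z_P)$ or a *virtual* pair $(\ell_z,z)$ with $|z|\le1$. For a tuple $\pi$ of $t$ probes, obtain $C[\pi]$ and $E[\pi]$ by applying the tensor product of its functionals to every coordinate. Obtain $\Pi[\pi]\le4$ by evaluating $\Pi$ at its vectors. Put
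$$S(\pi,\pi')=\langle C[\pi],C[\pi']\rangle,$$
$$B(\pi,\pi')=\big(C_\alpha[\pi]C_\beta[\pi']^\top-E_{\alpha\beta}[\pi]E_{\alpha\beta}[\pi']^\top\big)_{\alpha,\beta}.$$
We claim that
$$|S(\pi,\pi)-\Pi[\pi]|\le\eta,\qquad \|B(\pi,\pi)\|\le\eta, \tag{18}$$
where the last norm is the Euclidean norm of the whole array.

We use induction on the number of virtual probes. If there are none, both errors are zero by (17). Any tuple satisfying (18) has
$$\|C[\pi]\|^2\le5,\qquad \Big(\sum_{\alpha,\beta}|E_{\alpha\beta}[\pi]|^4\Big)^{1/2}\le\|C[\pi]\|^2+\eta\le6.$$
For two such tuples, Cauchy–Schwarz gives $|S(\pi,\pi')|\le5$ and $\|B(\pi,\pi')\|\le11$.

Now take the tensor product of (7) over the virtual positions of $\pi$, and apply it to $S$ or to $B$. The right side involves only pairs of equal, entirely actual tuples. For $B$ it is zero. For $S$ it is $\Pi[\pi]$, by (6) and because $\Pi$ is linear in each $z_iz_i^\top$.

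The left side is the value at $(\pi,\pi)$, plus a combination of values at pairs of tuples with fewer virtual probes. The absolute values of the coefficients in this combination sum to at most $(1+1/J)^t-1\le2t/J$. By induction, the error is at most $22t/J\le\eta$. This proves (18).

**Conclusion.** Let $C(z)$ be the result of applying $\ell_{z_1}\otimes\cdots\otimes\ell_{z_t}$ to $C$. This map is multilinear, so it suffices to prove (4) for unit vectors $z_i$. The first inequality is in (18).

For the second, let $a,b$ be nonzero vectors with directions $\hat a,\hat b$. Testing on the unit vector parallel to $\hat a-\hat b$ shows that, for every vector $e$,
$$\|ab^\top-ee^\top\|\ge\tfrac14|a|\,|b|\,|\hat a-\hat b|^2.$$
Apply this to the nonzero rows of $C(z)$, assuming $C(z)\neq0$. By (18) and Cauchy–Schwarz,
$$\sum_{\alpha,\beta}|C_\alpha|^2|C_\beta|^2|\hat C_\alpha-\hat C_\beta|^2\le4\eta\|C(z)\|^2.$$
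Some $\beta$ therefore satisfies $\sum_\alpha|C_\alpha|^2|\hat C_\alpha-\hat C_\beta|^2\le4\eta$. The matrix with rows $|C_\alpha|\hat C_\beta^\top$ belongs to $\mathcal K$ and is within the required distance. ∎

### A.4 The tensor distance needs many squares

*Proof of Proposition 2.* Put $\epsilon=2^t\sqrt\eta=\sqrt{\eta_0}\,4^{-t}$. Whenever all $|z_i|\le\sqrt2$, inequality (4) gives
$$\big|\|C(z)\|^2-\mathsf{DIST}_t(z)\big|\le\epsilon^2,\qquad \operatorname{dist}(C(z),\mathcal K)\le2\epsilon.$$
For $u\in\{0,1\}^t$, let $X_u$ be the value of $C$ at $z_i=(e_{u_i},0)$, and let $Y_u$ be its value at $z_i=(0,e_{u_i})$. Let $z^\pm_{uv}$ have $z_i=(e_{u_i},e_{v_i})$, except that $e_{v_1}$ is multiplied by $\pm1$.

By multilinearity, $C(z^\pm_{uv})$ equals $X_u\pm Y_v$ plus $2^t-2$ mixed terms. In a mixed term some $a_i$ and some $b_j$ are zero. There $\mathsf{DIST}_t$ vanishes, so the term has norm at most $\sqrt\eta$. Hence
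$$\|C(z^\pm_{uv})-(X_u\pm Y_v)\|\le\epsilon.$$
Since $\mathsf{DIST}_t(z^+_{vv})=0$, we get $\|X_v+Y_v\|\le2\epsilon$. For $u\ne v$ we have $\mathsf{DIST}_t(z^\pm_{uv})=2$. It follows, with absolute implied constants, that:

- $\|X_u\|=1+O(\epsilon)$;
- $\langle X_u,X_v\rangle=O(\epsilon)$ for $u\ne v$;
- $X_u$ and $X_u\pm X_v$ are within $O(\epsilon)$ of $\mathcal K$.

Write $X_u=\psi_uc_u^\top+O(\epsilon)$, with unit vectors $\psi_u\ge0$ and $c_u\in\mathbb R^N$. Fix $u\ne v$, and put $\beta=\langle\psi_u,\psi_v\rangle$ and $\gamma=\langle c_u,c_v\rangle$. Then $\beta\gamma=O(\epsilon)$.

Choose $\sigma=\pm1$ with $\sigma\gamma=|\gamma|$, and let $Z=X_u-\sigma X_v$. For every $Z'\in\mathcal K$, the matrix $Z'Z'^\top$ is entrywise non-negative. Therefore
$$-O(\epsilon)\le\psi_u^\top ZZ^\top\psi_v=2\beta-|\gamma|(1+\beta^2)+O(\epsilon).$$
Multiplying by $|\gamma|$ gives $\gamma^2=O(\epsilon)$. For a small enough $\eta_0$ we obtain $|\gamma|<2^{-t}$.

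The Gram matrix of the $2^t$ vectors $c_u$ is thus strictly diagonally dominant. These vectors are linearly independent, so $N\ge2^t$. ∎

### A.5 Inception PCs can be exponentially smaller

*Proof of Theorem 1.*

**A small LPS computes $F_d$.** Give each cell a latent bit, forced to be zero unless the cell emits. To compute $\prod_i a_{i,u_i}$, maintain the vector of all monomials of degree at most two in the registers, multiplied by the product accumulated so far.

A write acts linearly on this vector. An emit also acts linearly: it extracts the coordinate of (2) selected by the latent bit, and multiplies the initial vector by the result. At the end we read the coordinate of the monomial $1$. A second copy computes $\prod_i b_{i,u_i}$.

Their difference is a chain of constant width with integer entries. Reading each cell bit by bit preserves constant width. Squaring and summing over the latent bits gives $F_d$.

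**Cutting the vtree.** Suppose a μSOCS PC of size $s$ computes $F_d$. Then $N\le s$. Put $t=\lfloor\log_2s\rfloor+1$, so that $N<2^t$, and put $D=s^{21}$. Choose $J=2^{O(t)}$ as required by Theorem 3 for $\eta=\eta_064^{-t}$. There is $L=O(t)$ such that $L$ write instructions can load any $P\in\mathcal P$, and another $L$ can load any $(q,y)\in\mathcal Q$. Their opcodes do not depend on the values loaded.

A unit at an internal vtree node is a linear combination of products of units at its two children. Expanding recursively writes a circuit as a sum over labelings of the vtree edges by units. Each edge has at most $s$ labels. Each summand has one factor per node, depending only on the incident labels and, at a leaf, on its variable. For a monotonic circuit these factors are non-negative.

If we cut some edges and fix their labels, the remaining sum factors over the connected *pieces* of the vtree.

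Suppose we find $t$ disjoint intervals of cells $I_i$ and $2t$ distinct pieces $X_i,X_i'$ such that:

1. each $X_i$ meets at most $20$ cut edges;
2. each of $X_i$ and $X_i'$ contains the data bits of at least $L$ cells of $I_i$, other than its last cell.

Use $L$ of these cells in $X_i$ to load $P_i$, and $L$ in $X_i'$ to load $(q_i,y_i)$. Let the last cell of $I_i$ emit, and let all other cells skip. Fix the opcodes and unused data bits accordingly. The restricted function is
$$\mathsf{DIST}_t(P_1q_1-y_1,\dots,P_tq_t-y_t).$$

In each circuit, the piece $X_i$ contributes one of at most $s^{20}$ functions of $P_i$ alone. The pieces other than $X_1,\dots,X_t$ depend only on the $(q_j,y_j)$. Let the $m_{i,a}$ be the functions arising from $m$, and let $V_i$ be the span of those arising from $c_1,\dots,c_N$. This is a $(D,N)$-representation. Theorem 3 and Proposition 2 give $N\ge2^t$, a contradiction. So no such intervals and pieces exist.

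**The left-to-right vtree.** If the number $n$ of cells is at least $t(2L+1)$, consecutive segments of the vtree give such pieces, each meeting at most two cut edges. Hence $n=O(t^2)$ and $s=2^{\Omega(\sqrt d)}$.

**An arbitrary vtree.** Put $\ell=26tL$ and suppose $n\ge100t\ell$. Mark the data bits of the first $100t\ell$ cells. Repeatedly cut the edge above a lowest node that has at least $\ell$ marked leaves still attached below it. Stop when there is no such node other than the root.

This cuts at most $100t$ edges and leaves at most $101t$ pieces, each with at most $2\ell$ marked leaves. Call a piece *bad* if it meets more than $20$ cut edges. There are at most $10t$ bad pieces, containing at most $20t\ell$ marked leaves.

Divide the marked cells into $10t$ intervals of length $10\ell$, and choose triples $(I_i,X_i,X_i')$ greedily. While fewer than $t$ triples have been chosen, the bad or used pieces contain at most $24t\ell$ marked leaves. More than $9t$ intervals are unused, so one of them contains fewer than $3\ell$ of these leaves.

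After reserving its last cell, this interval has at least $6\ell$ data bits in pieces that are neither bad nor used. One such piece contains at least $6\ell/(101t)\ge L$ of them. Removing it leaves at least $4\ell$ bits, so a second contains at least $4\ell/(101t)\ge L$.

The greedy choice thus succeeds, which is impossible. Hence $n<100t\ell=O(t^3)$ and $s=2^{\Omega(d^{1/3})}$. ∎

*Proof of Theorem 2.* Regard $\mathsf{DIST}_t(P_1q_1-y_1,\dots,P_tq_t-y_t)$ as a polynomial in $d=(5r+4)t$ real variables. Each coordinate of (2) is a chain of constant width, so (1) gives an Inception PC of size $O(d)$.

Any finite circuit expands into a finite sum of products of univariate functions. These functions and the coefficients are non-negative if the circuit is monotonic. A μSOCS PC with $N$ squares therefore gives a $(D,N)$-representation on $\mathcal P^t\times\mathcal Q^t$, with a finite $D$ that does not depend on $J$. Take $J$ large enough and apply Theorem 3 and Proposition 2 to get $N\ge2^t$. ∎

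### A.6 A matching upper bound

*Proof of Proposition 1.* Let $k$ be the width. Divide the variables into $O(\sqrt d)$ consecutive blocks of length at most $\lceil\sqrt d\rceil$. For a block $I$, let $A_I(\mathbf x_I,\mathbf u_I)$ be the product of its matrices. The LPS depends on this block only through the PSD matrix
$$\sum_{\mathbf u_I}\operatorname{vec}(A_I)\operatorname{vec}(A_I)^\top.$$
This matrix has order at most $k^2$. For each $\mathbf x_I$ it is therefore a sum of $k^2$ terms $\operatorname{vec}(B_{I,v})\operatorname{vec}(B_{I,v})^\top$. This is the usual bound on the number of Kraus operators (Choi 1975).

The LPS is now a sum of $k^{O(\sqrt d)}$ squares, one for each choice of an index $v$ in every block. Each squared function is a chain of width at most $k2^{\lceil\sqrt d\rceil}$: it stores the bits of the current block and applies $B_{I,v}(\mathbf x_I)$ at its end. ∎

### A.7 Representing hidden Markov models

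*Proof of Theorem 4.* Write $A_j=A_j(x_j)$ and $\gamma=1+d^{-2}$. Let $\operatorname{up}$ round each positive entry of a vector up to an integer power of $\gamma$, leaving zeros unchanged.

**Rounded messages.** Define row vectors $f_j$ and column vectors $b_j$ by
$$f_0=1,\quad f_j=\operatorname{up}(f_{j-1}A_j),\qquad b_d=1,\quad b_{j-1}=\operatorname{up}(A_jb_j).$$
Their nonzero entries lie in $[2^{-\beta d},(2k2^\beta)^d]$. The state $\sigma_j=(f_j,b_j)$ therefore ranges over a set of size $S=(dk\beta)^{O(k)}$.

Call a quantity *local* if it is a function of $(\sigma_{j-1},x_j,\sigma_j)$ for one $j$. The recursions above are local constraints, and they have exactly one solution for each $\mathbf x$. Consequently, an entry of a product of local matrices of order $R$, one for each position in order, is a chain of width $RS$. To see this, sum over state sequences and multiply by the indicators of the constraints.

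Every function that we square below has the factor $(b_0f_d)^{1/4}$, which vanishes when $F(\mathbf x)=0$. We may thus assume $F(\mathbf x)>0$, and set local quantities to zero wherever they are undefined.

**Rescaling to contractions.** Call a coordinate $a$ *live* at position $j$ if $f_j(a)b_j(a)>0$. For live $a,a'$ put
$$B_j(a,a')=\sqrt{\frac{f_{j-1}(a)}{b_{j-1}(a)}}\;A_j(a,a')\;\sqrt{\frac{b_j(a')}{f_j(a')}},$$
and set the other entries to zero. Paths of positive weight visit only live coordinates, so
$$B_1\cdots B_d=F/\sqrt{b_0f_d}.$$
Let $g_j(a)=\sqrt{f_j(a)b_j(a)}$. The rounding rules give, entrywise,
$$\gamma^{-1}g_{j-1}\le B_jg_j\le g_{j-1},\qquad \gamma^{-1}g_j\le B_j^\top g_{j-1}\le g_j.$$
By the Schur test, the upper bounds imply that $B_j$ has operator norm at most $1$. The lower bounds imply that the unit vectors $\hat g_j=g_j/|g_j|$ satisfy
$$\langle\hat g_{j-1},B_j\hat g_j\rangle\ge1/\gamma.$$

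**An exact sum of squares.** Pad every $B_j$ to order $k$. We work in $d+1$ copies of $\mathbb R^k$, numbered from $0$, and place all $\hat g_j$ in copy $0$. Let $O_j$ act on copies $0$ and $j$ by the orthogonal dilation (Halmos 1950)
$$\begin{pmatrix}B_j&(I-B_jB_j^\top)^{1/2}\\ (I-B_j^\top B_j)^{1/2}&-B_j^\top\end{pmatrix},$$
and as the identity on the other copies. Each auxiliary copy is used once, so
$$\langle\hat g_0,O_1\cdots O_d\hat g_d\rangle=F/\sqrt{b_0f_d}.$$
Put $w_j=O_1\cdots O_{j-1}(\hat g_{j-1}-O_j\hat g_j)$. These vectors sum to $\hat g_0-O_1\cdots O_d\hat g_d$. Moreover,
$$|w_j|^2=2-2\langle\hat g_{j-1},B_j\hat g_j\rangle\le2/d^2,$$
and this quantity is local. By Lagrange's identity,
$$\frac F{\sqrt{b_0f_d}}=1-\frac12\Big|\sum_jw_j\Big|^2=\sum_j\Big(\frac1d-\frac d2|w_j|^2\Big)+\frac12\sum_{i<j}|w_i-w_j|^2.$$

Each term of the first sum is non-negative and local, hence the square of a local function. Each coordinate of $w_i-w_j$ is a difference of two products of local matrices of order $O(dk)$. Multiplying the functions being squared by $(b_0f_d)^{1/4}$ expresses $F$ as a sum of $O(d^3k)$ squares of chains, each of width $O(dkS)$. ∎
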